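# A Short Proof of the Quadratic Advantage of Existential Cluster Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much user feedback is needed to correct a correlation clustering. Angell, Monath, Yadav and McCallum (2022) showed that reaching a ground truth with $k$ clusters can take $\Omega(k^2)$ more must-link and cannot-link constraints than features in existential cluster constraints. We give a self-contained proof in three short paragraphs, using two edge weights and the pigeonhole principle. It applies to every ground truth clustering: for suitable weights and features, $\binom k2$ pairwise constraints are necessary, while $k-1$ features suffice. In two independent supplements, we determine the worst-case gap to within an additive $2k$, and we show that two existential constraints already make satisfaction *NP*-hard.

## 1. Introduction

The clustering that optimizes a learned objective is often not the one its users want. The usual remedy is to let them mark pairs of points as must-link or cannot-link (Wagstaff & Cardie, 2000). Angell et al. (2022) proposed a different kind of feedback, in which a user asserts that some cluster has certain features and lacks others. Their main theoretical result (their Proposition 3.1) is that this can save $\Omega(k^2)$ inputs when there are $k$ true clusters.

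Their proof arranges the vertices in a grid whose rows are the true clusters. It uses three edge weights, with the heaviest edges running across the rows. It finds the unconstrained optimum, shows that each pair of rows must be constrained in one of two ways, and then compares the costs of the two ways.

In this paper, we put the heavy edges *inside* the true clusters. The objective then keeps each true cluster whole, and the only task left for the user is to prevent merges. A pairwise constraint prevents the merging of one pair of clusters. A single negative feature can prevent one cluster from merging with any other. This gives $\binom k2$ against $k-1$, with no case distinction and no need to find a smallest set of pairwise constraints.

### 1.1. Contributions

- **Short Proof of the Separation.** We prove the $\Omega(k^2)$ gap from the definitions, for arbitrary cluster sizes. (Section 3.1, Proposition 3.1)
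- **Size of the Worst Case.** A second instance requires the largest possible number of pairwise constraints but only $2k$ features. (Section 3.1, Proposition 3.2)
- **Hardness with Two Constraints.** Satisfaction is *NP*-hard with two constraints and one negative feature in total. (Section 3.2)

The first proof uses neither of the other two.

## 2. Problem Setup

We work in the model of Angell et al. (2022), which this section and the next recall.

### 2.1. Correlation Clustering

Let $V$ be a set of $n$ vertices, with a weight $w_{uv}\in\mathbb R$ on each edge of the complete graph on $V$. A *clustering* $\mathcal C$ is a partition of $V$ into nonempty clusters. Its *value* is

$$\operatorname{val}(\mathcal C)=\sum_{C\in\mathcal C}\ \sum_{\{u,v\}\subseteq C} w_{uv},$$

where the inner sum is over pairs of distinct vertices. Correlation clustering (Bansal et al., 2004) seeks a clustering of maximum value. The usual max-agree objective differs from $\operatorname{val}$ by an additive constant.

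### 2.2. Vertex and Cluster Features

Each vertex $v$ carries a set $\Phi(v)$ of discrete features. A set $S\subseteq V$ carries $\Phi(S)=\bigcup_{v\in S}\Phi(v)$. The features need not be related to the weights.

### 2.3. Ground Truth Clustering

The user has in mind a clustering $\mathcal C^*=\{C_1,\dots,C_k\}$, whose members we call the *true clusters*. A set of constraints *achieves* $\mathcal C^*$ if $\mathcal C^*$ is the unique clustering of maximum value among those that satisfy the constraints. As in the original proposition, optimization is exact.

Our lower bounds always exhibit a feasible clustering that is strictly better than $\mathcal C^*$, so they hold however ties are broken. They concern only the final set of constraints, so they also hold when feedback is chosen adaptively.

## 3. Existential Cluster Constraints

A *pairwise constraint* on an unordered pair $\{u,v\}$ requires that $u$ and $v$ share a cluster (must-link) or that they do not (cannot-link).

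An *$\exists$-constraint* $\xi$ is a set of signed features. A cluster $C$ *satisfies* $\xi$ if $\phi\in\Phi(C)$ for every $(+,\phi)\in\xi$ and $\phi\notin\Phi(C)$ for every $(-,\phi)\in\xi$. A clustering satisfies $\xi$ if at least one of its clusters does. A set $\Xi$ of $\exists$-constraints uses $\sum_{\xi\in\Xi}|\xi|$ *features in total*.

**Example.** Take $k$ records that describe $k$ different people, and give every pair weight $1$. If any pair lacks a cannot-link constraint, merging it improves on the truth. On the other hand, if record $i$ is the only one without the feature $\phi_i$, then $\{(-,\phi_i)\}$ separates it from all the others at once. This example already has a quadratic gap. Up to scaling and one feature shared by all vertices, it is the one-column case of the grid of Angell et al. Our construction extends it to larger clusters in a different way, which preserves the merging argument.

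### 3.1. Efficiency of Feedback

Proposition 3.1 of Angell et al. states that, in the worst case, the number of pairwise constraints needed to achieve the ground truth exceeds the total number of features needed in $\exists$-constraints by $\Omega(k^2)$. We prove it in the following explicit form.

**Proposition 3.1.** *For every ground truth clustering $\mathcal C^*$ with $k\ge2$ clusters, there are weights and features such that:*

1. *achieving $\mathcal C^*$ with pairwise constraints requires at least $\binom k2$ of them;*
2. *$\exists$-constraints with $k-1$ features in total achieve $\mathcal C^*$.*

*The gap is therefore at least $\binom k2-(k-1)=\binom{k-1}2=\Omega(k^2)$.*

The proof is in Appendix A.1.

The original proof also gives counts that grow with the size of the clusters. These are not part of the $\Omega(k^2)$ statement, but a second instance recovers that dependence in its best possible form on the pairwise side.

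**Proposition 3.2.** *Let $\mathcal C^*$ have $n$ vertices and $k\ge2$ clusters. For any weights, $n-k+\binom k2$ pairwise constraints suffice to achieve $\mathcal C^*$. For some weights and features, this many are necessary, while $\exists$-constraints with $2k$ features in total suffice. Hence the worst-case gap lies between $n+\binom k2-3k$ and $n+\binom k2-k$.*

The proof is in Appendix A.2. For comparison, with $k$ clusters of size $\ell$, Angell et al. use $(k-1)(\ell+1)$ features and state a pairwise count of $n-k+k(k-1)$. The last term counts each pair of clusters twice. By the first assertion of Proposition 3.2, it can be at most $\binom k2$ when pairs are unordered. This factor does not affect their asymptotic statement.

### 3.2. Hardness of Satisfaction

Angell et al. also prove that it is *NP*-hard to decide whether a set of $\exists$-constraints can be satisfied (their Proposition 3.2). Their reduction from SAT uses one constraint for the clauses and one more for each variable. A single constraint can replace all of the latter.

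**Proposition 3.3.** *Given vertices, their features, and a set $\Xi$ of $\exists$-constraints, deciding whether some clustering satisfies $\Xi$ is NP-hard. This holds even if $\Xi$ consists of two constraints with one negative feature between them.*

The proof is in Appendix A.3. Neither number can be lowered unless *P = NP*. With one constraint, it is enough to test the set of all vertices that have none of its negative features, rejecting if that set is empty. With no negative features, it is enough to test the clustering $\{V\}$.

## 4. Related Work

Earlier work bears on this paper in three ways: (1) the model and its theorems, (2) the counting of pairwise constraints, and (3) the complexity of satisfying constraints.

The model, the separation and the hardness theorem are due to Angell et al. (2022). We also take two devices from their proofs. One is to mark a true cluster by the *absence* of a feature. The other is to encode literals as vertices and clauses as features. Our changes are the choices of weights, the arguments these allow, and the use of one consistency constraint in the reduction. Angell & McCallum (2023) return to $\exists$-constraints as an application of a faster semidefinite programming solver. We know of no earlier proof of the separation other than the original one.

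The count $n-k+\binom k2$ comes from a spanning tree in each cluster and one separated pair for every two clusters. This pattern is familiar from entity resolution with transitive inference (Wang et al., 2013), and Angell et al. use it as well. Merging two clusters that no query distinguishes is likewise a standard lower-bound argument; see, for example, Theorem 3.7 of Black et al. (2024). In those settings the answers alone must determine the partition. Here the objective helps the user, so the competing partition must also have a larger value. Mazumdar & Saha (2017) prove query lower bounds with a quadratic dependence on $k$ in a different model, where similarities are random side information.

Finally, Davidson & Ravi (2007) study the complexity of satisfying must-link, cannot-link and other clustering constraints, including their Boolean combinations.

## 5. Conclusion

The quadratic advantage of existential cluster constraints already appears when the only errors are merges. Pairwise feedback then pays once per pair of clusters, and existential feedback pays once per cluster. Like the original construction, ours relies on features that identify the true clusters. It would be useful to know how much of the advantage survives when features are sparse or noisy.

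# A. Proofs of Theoretical Statements

## A.1. Proof of Proposition 3.1

Give weight $n^2$ to every edge inside a true cluster and weight $1$ to every other edge. Let $\Phi(v)=\{\phi_i : v\notin C_i\}$.

Suppose $\mathcal C^*$ satisfies a set of fewer than $\binom k2$ pairwise constraints. Then some two true clusters have no constraint between them. Merging these two violates no constraint and strictly increases the value. So the set does not achieve $\mathcal C^*$.

Now take $\xi_i=\{(-,\phi_i)\}$ for $i=1,\dots,k-1$. The constraint $\xi_i$ says exactly that some cluster is contained in $C_i$, so $\mathcal C^*$ satisfies all of them. Let $\mathcal C$ be any best clustering that satisfies them. It splits no true cluster, because otherwise it would lose at least $n^2$ relative to $\mathcal C^*$ and gain at most $\binom n2<n^2$ from the edges of weight $1$. Hence, for each $i<k$, the cluster of $\mathcal C$ contained in $C_i$ is $C_i$ itself. The remaining vertices form $C_k$, which is not split either. Thus $\mathcal C=\mathcal C^*$. $\square$

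**Remark (positive features).** The integer program that Angell et al. use for inference needs a positive feature in a constraint to tie it to a nonempty cluster. To meet this requirement, add $(+,\phi_k)$ to each $\xi_i$. Every vertex of $C_i$ has $\phi_k$ when $i<k$, so the same clusters satisfy $\xi_i$ as before. The gap is then at least $\binom k2-2(k-1)=\Omega(k^2)$.

**Remark (rounds of feedback).** The upper bound also holds if the user may only submit constraints that the current prediction violates. By the same argument, a best clustering under any subset of the $\xi_i$ splits no true cluster. It therefore either equals $\mathcal C^*$ or violates some $\xi_i$, which the user submits next. This ends within $k-1$ rounds.

## A.2. Proof of Proposition 3.2

Place must-link constraints on a spanning tree of each true cluster, and one cannot-link constraint between every two true clusters. Only $\mathcal C^*$ satisfies these $n-k+\binom k2$ constraints, which proves the first assertion.

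**The instance.** Choose a *leader* $r_i\in C_i$ for each $i$. An edge with no leader as an endpoint has weight $0$. Any other edge has weight $1$ if it lies inside a true cluster, and weight $n$ if it does not. Call the edges of weight $n$ *heavy*. All weights are nonnegative and $\operatorname{val}(\mathcal C^*)=n-k$, so any clustering with a heavy edge inside a cluster is strictly better than $\mathcal C^*$. Use the features of Appendix A.1, and give the leaders one additional feature $\rho$.

**Existential constraints.** For $i=1,\dots,k$, impose $\{(+,\rho),(-,\phi_i)\}$. This says that the cluster of $r_i$ is contained in $C_i$, which holds in $\mathcal C^*$. A clustering that satisfies all $k$ constraints has no heavy edge inside a cluster, so its value is at most $n-k$. Equality requires every vertex of $C_i$ to share a cluster with $r_i$, for every $i$, and then the clustering is $\mathcal C^*$. So $2k$ features suffice.

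**Pairwise constraints.** Take a set of pairwise constraints that achieves $\mathcal C^*$, and let $H$ be the graph on $V$ whose edges are the constrained pairs. We claim that the induced graph $H[C_i\cup C_j]$ is connected for all $i\ne j$.

If it is not, let $K$ be a component that does not contain $r_i$. Move each vertex of $K$ to the other one of the two clusters $C_i,C_j$, discarding a cluster if it becomes empty. A constraint with both endpoints in $C_i\cup C_j$ still holds, since both endpoints moved or neither did. A constraint with exactly one endpoint there is a cannot-link and still holds. All other constraints are unaffected.

If $K$ meets $C_j$, then a vertex of $C_j$ has joined $r_i$. Otherwise $r_j$ has not moved, and a vertex of $C_i$ has joined it. In both cases a heavy edge now lies inside a cluster. This contradicts the optimality of $\mathcal C^*$ and proves the claim.

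Let $p_i\ge1$ be the number of components of $H[C_i]$, and put $p=\sum_i p_i\ge k$. The graph $H$ has at least $|C_i|-p_i$ edges inside $C_i$. By the claim, it has at least $p_i+p_j-1$ edges between $C_i$ and $C_j$. Summing, and using $k\ge 2$, we get

$$|E(H)|\ \ge\ (n-p)+(k-1)p-\binom k2\ \ge\ n+(k-2)k-\binom k2\ =\ n-k+\binom k2.\qquad\square$$

## A.3. Proof of Proposition 3.3

We reduce from satisfiability of formulas in conjunctive normal form, which is *NP*-hard (Cook, 1971). Take a formula with at least one variable. The vertices are the two literals of each variable, together with one extra vertex $z$. A literal of the variable $x$ has the feature $\phi_x$, and the feature $\phi_c$ for each clause $c$ that contains it. The only feature of $z$ is a new feature $\phi_z$. The two constraints are

$$\xi_T=\{(+,\phi_z)\}\cup\{(+,\phi_c): c\text{ a clause}\},\qquad
\xi_F=\{(-,\phi_z)\}\cup\{(+,\phi_x): x\text{ a variable}\}.$$

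This instance can be built in polynomial time.

Given a satisfying assignment, put $z$ and the true literals in one cluster, and the false literals in another. These clusters satisfy $\xi_T$ and $\xi_F$ respectively.

Conversely, suppose clusters $T$ and $F$ of some clustering satisfy $\xi_T$ and $\xi_F$. Since $z\in T\setminus F$, they are distinct and hence disjoint. The cluster $F$ contains a literal of every variable, so $T$ contains no literal together with its negation. Some assignment therefore makes all the literals in $T$ true. Since $T$ contains a literal of every clause, this assignment satisfies the formula. $\square$
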